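# Separating Multi-Task Learning from Meta-Learning: Sharp Thresholds in Data, Width and Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) fits one head per task on top of shared features, while the meta-learning algorithm ANIL fits a single head that is then adapted to each task. Wang, Zhao and Li (2021) showed that the two methods predict similarly on unseen tasks when the network is wide and deep, assuming that no training input is repeated. We determine how far this equivalence extends for deep ReLU networks trained by gradient flow. First, it holds for a dataset if and only if one function labels all the training tasks. Second, if inputs with conflicting labels are moved a distance $\delta$ apart in independent directions, it is restored at width $h\gg\delta^{-2}$ and fails at width $h\ll\delta^{-2}$. The failure appears after a training time of order $h$, and no sooner. Finally, we follow ANIL to convergence on two tasks with distinct inputs. For a small inner learning rate it learns an explicit, nearly rank-one kernel, while MTL keeps its initial kernel. Their predictions on unseen inputs can then differ by an arbitrarily large amount.

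## 1. Introduction

Multi-task learning and gradient-based meta-learning both use a collection of tasks to learn a shared representation. MTL is much cheaper to train, so it matters whether the two lead to the same predictor. Wang, Zhao and Li (2021) compared MTL with ANIL (Raghu et al., 2020) on ReLU networks of depth $L$. For an inner loop with $\tau$ steps of size $\lambda$, they bounded the difference between the test predictions by

$$\mathcal O(\lambda\tau+1/L)+\epsilon\qquad\text{at widths above }h^*=\mathcal O(\epsilon^{-2}).\tag{1}$$

Their analysis treats the dataset as a constant, and their appendix assumes that all training samples are distinct.

Few-shot benchmarks are built differently. An image appears in many episodes, and its label changes from one episode to the next. This prevents a single network from solving every task without adaptation (Yin et al., 2020). Small input noise makes the repeated images distinct again, but it should not change the problem much. This leads to our question:

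> *When tasks disagree on the same or nearby inputs, how much width does it take for MTL to imitate meta-learning?*

An answer requires following ANIL after it has left the kernel regime. We do this through a symmetry. Scaling up a hidden layer and scaling down the heads leaves the MTL loss unchanged, but it speeds up the inner loop of ANIL. If the labels conflict, ANIL keeps moving in this direction, however wide the network is.

Our contributions are the following.

- *A criterion on the data:* wide MTL and ANIL models agree throughout training exactly when the labels are consistent across tasks. Any conflict produces a prediction gap above $1/2$, however small $\lambda\tau$ and $1/L$ are (Theorem 1).
- *Sharp thresholds in width and time:* for conflicts at distance $\delta$, the critical width is $\delta^{-2}$ and the critical training time is $h$ (Theorem 2).
- *The representation that ANIL learns instead:* the gap is more than a rescaling of the features (Theorem 3). For two tasks we prove convergence and identify the learned kernel, which gives an unbounded gap on data with distinct inputs (Theorem 4 and Corollary 1).

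## 2. Related Work

**Kernel Analyses.** The closest work is Wang et al. (2021), whose objectives and test protocol we adopt. The agreement halves of our thresholds use standard lazy-training arguments (Allen-Zhu et al., 2019; Chizat et al., 2019). They contain no term $\lambda\tau+1/L$, because pretraining in the kernel limit transfers nothing to a fresh head, as Yang and Hu (2021) observed. Our contribution lies in the matching separations.

**Memorization and Representation Learning.** Yin et al. (2020) identified the role of mutually exclusive tasks in preventing memorization. Nguyen and Reddy (2025) described a race between memorization and in-context learning in a reduced transformer model. Theorem 2 locates such a transition for deep ReLU networks. Saunshi et al. (2020), Collins et al. (2022) and Yüksel et al. (2024) proved that meta-learning recovers shared subspaces in two-layer linear networks. The scale $1/\lambda$ of our learned kernel already appears in the last two papers. Their task families are richer than our two-task example, whereas our networks are nonlinear and of any depth $L\ge3$.

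**Homogeneous Networks.** The conservation law that ANIL breaks is the balancedness of Du et al. (2018). Our growth estimate adapts the margin monotonicity argument of Lyu and Li (2020), with a normalization that is independent of the width. Our convergence proof uses the classical Łojasiewicz method of bounding the length of a trajectory.

## 3. Preliminaries

### 3.1 Networks

Let $L\ge3$, $D=L-1$ and $\sigma(z)=\sqrt2\max(z,0)$. Inputs are unit vectors in $\mathbb R^d$ and labels are scalars. A bias-free network of width $h$ has features, output and feature kernel

$$\phi(x)=\sigma(U_D\cdots\sigma(U_1x)),\qquad f(x)=\sqrt h\,\langle v,\phi(x)\rangle,\qquad K(x,x')=\langle\phi(x),\phi(x')\rangle\ge0 .$$

All entries of the matrices $U_l$ and of the heads start as independent $\mathcal N(0,1/h)$ variables. This is He initialization in the NTK parameterization, whose trainable weights are $\sqrt h\,U_l$ and $w=\sqrt h\,v$.

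As $h\to\infty$, the initial kernel converges in probability to the NNGP kernel (Cho and Saul, 2009; Daniely et al., 2016):

$$\mathcal K(x,x')=\varrho^{\circ D}(\langle x,x'\rangle),\qquad \varrho(c)=\frac{\sqrt{1-c^2}+(\pi-\arccos c)\,c}{\pi}.$$

It takes values in $[0,1]$ and tends to $1$ as $L\to\infty$.

### 3.2 Multi-Task Learning and ANIL

There are $N$ tasks $(X_i,Y_i)$ with $n$ samples each. MTL gives task $i$ its own head, with output $f_i$. ANIL has one head $w$, which it adapts to each task by $\tau\ge1$ gradient steps of size $\lambda$. As in Wang et al. (2021), the loss is squared and there is no query-support split. Each inner step multiplies the residual by $I-\lambda K(X_i,X_i)$, so

$$\mathcal L_{\rm MTL}=\frac12\sum_i\|f_i(X_i)-Y_i\|^2,\qquad \mathcal L_{\rm ANIL}=\frac12\sum_i\big\|(I-\lambda K(X_i,X_i))^\tau(f(X_i)-Y_i)\big\|^2 .$$

We assume $0<\lambda<1/(2n)$.

Both losses are minimized by gradient flow on the trainable weights. For the vector $\theta$ of all matrices $U_l$ and heads $v$, this reads $d\theta/dt\in-h^{-1}\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. Our results hold for every solution.

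### 3.3 Fine-Tuning on a Test Task

A test task has a query set $X$ and a support set $(X',Y')$ with distinct inputs. Fine-tuning a zero head for $\hat\tau$ steps gives the prediction

$$F(X,X',Y')=\lambda K(X,X')\sum_{k<\hat\tau}\big(I-\lambda K(X',X')\big)^kY'.\tag{2}$$

We write $\hat\tau=\infty$ for the minimum-norm interpolating head, which predicts $K(X,X')K(X',X')^{-1}Y'$.

Formula (2) is also the mean prediction when the test head is a fresh Gaussian vector. Such a head only adds symmetric noise, so each lower bound below holds for it with conditional probability at least $1/2$.

We say that MTL and ANIL **agree up to time $T$** if $\sup_{t\le T}\|F_{\rm ANIL}-F_{\rm MTL}\|\to0$ in probability as $h\to\infty$, for every fixed test task and every $\hat\tau$. "With high probability" (w.h.p.) also refers to $h\to\infty$.

## 4. Theoretical Analysis

We first classify training sets by how their tasks overlap. We then locate the thresholds for agreement and describe what ANIL learns beyond them. Full proofs are in Appendix B.

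### 4.1 A Classification of Training Data

Fix reference tasks $(X_i^0,Y_i)$, with distinct inputs within each task, and index the $p=Nn$ samples by $j$. The data are:

- **consistent** if equal inputs always have equal labels;
- **conflicting** otherwise;
- **balanced** if they are conflicting and the labels of each input sum to zero over the tasks that contain it.

For example, a family of binary tasks is balanced if each task appears once with each assignment of $\pm1$ to its two classes.

The networks are trained on deterministic unit inputs $x_j$ with $\|x_j-x_j^0\|\le\delta$, where $\delta=\delta_h\to0$ and $\delta=0$ is allowed. Let $\sigma_{\min}^2$ be the least eigenvalue of the Gram matrix $(\langle x_j,x_k\rangle)_{j,k\le p}$. Our model of input noise is *jitter*:

$$x_j=x_j^0\cos\delta+u_j\sin\delta,$$

where the $u_j$ are orthonormal and orthogonal to all reference inputs. In this case $\sigma_{\min}\ge\sin\delta$.

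Constants $c,C>0$ depend only on $L$, $\tau$ and the reference data. Constants $C_\lambda$ and $H$ may also depend on $\lambda$. None depends on $h$ or $\delta$.

MTL is insensitive to conflicts, because its heads absorb them.

**Lemma 1 (Predictions of MTL).** *For any such data, the whole MTL trajectory has length $\mathcal O(h^{-1/2})$ in probability. Hence its predictions converge, uniformly in time, to those obtained with $K=\mathcal K$.*

### 4.2 Sharp Thresholds for Agreement

Let $\mathbf 1$ be the all-ones label vector. At training time $t$, define the gap after one fine-tuning step by

$$\Delta(t)=\max_{i\le N}\big\|F_{\rm ANIL}(X_i^0,X_i^0,\mathbf 1)-F_{\rm MTL}(X_i^0,X_i^0,\mathbf 1)\big\|_\infty,\qquad\hat\tau=1 .$$

**Theorem 1 (Data).** *Let $\delta=0$.*

*(a) If the data are consistent, MTL and ANIL agree for all time.*

*(b) If the data are conflicting, then w.h.p.*

$$\int_{\{t:\ \Delta(t)\le1/2\}}\frac{dt}{1+t}<\infty .$$

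*In particular, if $\Delta(t)$ converges, its limit is at least $1/2$.*

**Theorem 2 (Width and Time).** *Let the data be conflicting.*

*(a) If $\sigma_{\min}\sqrt h\to\infty$, MTL and ANIL agree for all time. For jitter, this holds whenever $\delta\sqrt h\to\infty$.*

*(b) For every $\delta\to0$, they agree up to any time $T=o(h)$.*

*(c) If $\delta\sqrt h\to0$, there is a constant $H$ such that w.h.p. $\Delta(t)>1/2$ at some time $t\le Hh$.*

**Remark.** These results do not contradict (1) for a fixed dataset with distinct inputs. They show that distinctness can be weakened to consistency and no further. Thus the equivalence holds exactly when the training tasks could be solved without adaptation.

The threshold $\delta^{-2}$ differs from what the limiting neural tangent kernel suggests. On two inputs at distance $\delta$, that kernel has least eigenvalue of order $\delta$. It therefore predicts a displacement of $\theta$ of order $(h\delta)^{-1/2}$, which is already small for $h\gg\delta^{-1}$.

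*Proof Sketch.* A direct calculation shows that ANIL satisfies

$$h\,\frac{d}{dt}\big(\|U_1\|_F^2-\|v\|^2\big)=4\tau\lambda\sum_i r_i^\top K_i(I-\lambda K_i)^{2\tau-1}r_i,$$

where $K_i=K(X_i,X_i)$ and $r_i=f(X_i)-Y_i$. Conflicts keep the residuals away from zero. After a short initial phase, the right side is then bounded below unless some $\lambda\|K_i\|_{\rm op}$ is close to $1$ or larger. A flow with a finite loss budget can sustain this drift only on a thin set of times. ∎

### 4.3 The Representation Learned by ANIL

A global rescaling of the features would be enough to make $\Delta$ large. The next result uses a fully fitted head, whose predictions are invariant under such a rescaling.

**Theorem 3 (Change of Geometry).** *Let the data be balanced, let $\delta\sqrt h\to0$, and let $x$ be a fixed unit vector orthogonal to all training inputs. There is a constant $H$ such that w.h.p., for some $t\le Hh$ and some $j$, the predictions with $\hat\tau=\infty$ satisfy*

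$$0\le F_{\rm ANIL}(x,x_j,1)\le C\lambda^{1/(2D)},\qquad F_{\rm MTL}(x,x_j,1)=\varrho^{\circ D}(0)+o(1).$$

If we take $L$ large and then $\lambda$ small, this gap approaches $1$ while $\lambda\tau+1/L$ approaches $0$.

Theorems 2(c) and 3 concern a finite training time. Since the inputs may be distinct, ANIL could conceivably memorize them later and return to the MTL predictor. We rule this out for the simplest conflict. Let $u,u'$ be orthonormal, and take two tasks with one sample each:

$$(x_+,y_+)=(u,\,+1),\qquad (x_-,y_-)=(u\cos\delta+u'\sin\delta,\,-1).\tag{3}$$

Let $\mathbb S_+$ be the set of unit vectors $x$ with $\langle x,u\rangle\ge0$ and $\langle x,u'\rangle=0$.

**Theorem 4 (The Kernel at Convergence).** *Train on (3) with $\delta\sqrt h\to0$. There is a constant $H$ such that w.h.p. the ANIL parameters converge and, for all $t\in[Hh,\infty]$,*

$$\sup_{x,x'\in\mathbb S_+}\big|\lambda K(x,x')-\langle x,u\rangle\langle x',u\rangle\big|\le C\lambda^{1/(2D)}.$$

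**Remark.** Here $\sigma_{\min}^2=1-\cos\delta$, so Theorem 2(a) applies when $\delta\sqrt h\to\infty$. The threshold $h\asymp\delta^{-2}$ is therefore sharp for fully trained models as well.

*Proof Sketch of Theorems 3 and 4.* We compare the loss saved by adaptation with the product of the layer sizes. This shows that the features reach norm of order $\lambda^{-1/2}$ while every layer has operator norm $\mathcal O(\lambda^{-1/(2D)})$. The first layer never moves in directions orthogonal to the data, so those directions miss one factor of this growth. For (3), three gradient inequalities show that the rest of training enlarges the bound on the layers by only a constant factor. ∎

**Corollary 1 (Unbounded Gap).** *Fix $L\ge3$, $\tau\ge1$, $d\ge3$ and $\Delta_0>0$, and train to convergence on (3) with $\delta=1/h$. There are a one-shot test task with unseen inputs and support label $1$, and a number $\lambda_0>0$, such that for every $\lambda<\lambda_0$, w.h.p.*

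$$F_{\rm ANIL}-F_{\rm MTL}\ge\Delta_0 .$$

*This holds for $\hat\tau=\infty$ and for a finite $\hat\tau$ that depends only on $\Delta_0$.*

*Proof.* Choose support $x'$ and query $x$ in $\mathbb S_+$ with $\langle x',u\rangle=b$ and $\langle x,u\rangle=1/2$. For fixed $b$ and $\hat\tau$, Theorem 4 and (2) give

$$F_{\rm ANIL}=\frac{1-(1-b^2)^{\hat\tau}}{2b}+\mathcal O(\lambda^{1/(2D)}).$$

Lemma 1 gives $F_{\rm MTL}\le1+o(1)$. Take $b$ small, then $\hat\tau$ large, then $\lambda_0$ small. ∎

For the task $y=\langle x,u\rangle/b$, the correct answer at this query is $1/(2b)$. So ANIL learns the task from one example and MTL does not. The two training inputs are distinct unit vectors. Hence no bound of the form (1) holds uniformly over such training sets, even for $N=2$ and $n=1$.

## 5. Conclusion

For wide ReLU networks, MTL imitates ANIL when the tasks are consistent, when the width resolves their conflicts, or when training stops at time $o(h)$. Each of these conditions is sharp.

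Our analysis concerns gradient flow on the exact ANIL objective, without a query-support split or per-sample feature normalization. The constants depend on the depth, so Theorems 3 and 4 are informative only when $\lambda$ is small in terms of $L$. For distinct inputs, we proved separation at convergence only for the two-task family. General task families at convergence, and the critical window $\delta\sqrt h\asymp1$, remain open.

# Appendix

## Overview of the Appendix

Appendix A collects notation and basic facts about the flow. Appendix B contains the proofs.

## A. More on the Networks and the Flow

**Shorthand.** We use the time $s=t/h$ and write a dot for $d/ds$, so $\dot\theta\in-\partial\mathcal L$. Statements about derivatives hold almost everywhere. Unmarked norms are Euclidean (Frobenius), and $\ell(s,s')=\int_s^{s'}\|\dot\theta\|$. The *layer norms* are the numbers $\|U_l\|_{\rm op}$ and $\|v\|$. Random $o(1)$ terms tend to zero in probability, and $\mathcal O_P$ denotes a bound in probability.

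Let $\Phi$ and $\Phi^0$ be the $p\times h$ feature matrices of the training and reference inputs. Let $\mathcal Y\in\mathbb R^p$ list the labels. For ANIL, set

$$f=\sqrt h\,\Phi v,\quad r=f-\mathcal Y,\quad \mathbf K=\operatorname{diag}(K_1,\dots,K_N),\quad A=(I-\lambda\mathbf K)^{2\tau},\quad \mu=\lambda\|\mathbf K\|_{\rm op}.$$

Then $\mathcal L=\frac12r^\top Ar$.

Let $E\subset\mathbb R^p$ be the space of vectors that take equal values on equal reference inputs, and let $Z$ be the projection of $\mathcal Y$ onto $E^\perp$. Consistent data have $Z=0$, and balanced data have $Z=\mathcal Y\ne0$.

**Energy.** A locally Lipschitz semialgebraic function satisfies $\dot{\mathcal L}=\langle\xi,\dot\theta\rangle$ for all $\xi\in\partial\mathcal L$, almost everywhere along any absolutely continuous curve (Davis et al., 2020, Theorem 5.8). Both losses are of this kind, so

$$\dot{\mathcal L}=-\|\dot\theta\|^2,\qquad \ell(s,s')^2\le(s'-s)\,\mathcal L(s).\tag{4}$$

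In particular, solutions extend to all times.

**Lipschitz Bounds.** If the layer norms are at most $M\ge1$, then

$$\|\phi(x)-\phi(x')\|\le CM^{D-1}\|U_1(x-x')\|\qquad\text{for all }x,x'\in\mathbb R^d.\tag{5}$$

On the same region, $\phi(x)$ is $CM^{D-1}$-Lipschitz in $\theta$ for unit $x$. Since $\sqrt h\,\Phi^0v\in E$, we also have

$$\operatorname{dist}(f,E)\le CM^{D+1}\delta\sqrt h.\tag{6}$$

**Initialization.** W.h.p. all initial layer norms are at most $3$. The initial outputs and losses are $\mathcal O_P(1)$.

The Taylor coefficients of $\varrho$ are nonnegative, and they are positive in degree $1$ and in every even degree. So for $D\ge2$, all Taylor coefficients of $\varrho^{\circ D}$ are positive. A null vector $(c_j)$ of a Gram matrix of $\mathcal K$ therefore satisfies $\sum_jc_jx_j^{\otimes k}=0$ for every $k\ge0$. On distinct inputs this forces $c_j=0$ for all $j$, by polynomial interpolation.

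Let $\kappa>0$ be the least eigenvalue of $\mathcal K$ on the distinct reference inputs. By the Lipschitz bounds, there is a radius $\rho_0>0$, independent of $h$, such that w.h.p. the following hold within distance $\rho_0$ of $\theta(0)$:

$$\mathbf K\succeq\tfrac\kappa2I,\qquad \mu\le\tfrac12,\qquad\text{every }e\in E\text{ equals }\Phi^0w\text{ for some }w\text{ with }\|w\|\le C\|e\|.\tag{7}$$

Whenever $\mu\le1/2$, we have $4^{-\tau}I\preceq A\preceq I$.

**Velocities.** The Clarke subdifferential is the convex hull of limits of gradients, and any null set may be avoided in taking these limits (Clarke, 1983, Theorem 2.5.1). Almost everywhere, the gradient is given by backpropagation. Hence $\dot U_l=\sum_jb_j\phi_{l-1}(x_j)^\top$ for some vectors $b_j$, where $\phi_{l-1}$ is the input to layer $l$. So $\dot U_l$ has rank at most $p$, and $U_1x$ is constant in time if $x$ is orthogonal to all training inputs.

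Suppose that $\Xi$ is a linear map and that $\frac{d}{d\eta}\mathcal L(\theta+\eta\,\Xi\theta)\big|_{\eta=0}=\psi(\theta)$ with $\psi$ continuous. The same description of the subdifferential gives

$$\langle\dot\theta,\Xi\theta\rangle=-\psi(\theta).\tag{8}$$

Multiplying $U_l$ by $1+\eta$ multiplies $f$ by $1+\eta$ and $\mathbf K$ by $(1+\eta)^2$. Define

$$S=2\tau\lambda\,r^\top\mathbf K(I-\lambda\mathbf K)^{2\tau-1}r,\qquad B=r^\top Af.$$

For ANIL we obtain

$$\langle\dot U_l,U_l\rangle=S-B,\qquad \dot v=-\sqrt h\,\Phi^\top Ar,\qquad\langle\dot v,v\rangle=-B.\tag{9}$$

## B. Proofs

- Appendix B.1 proves the **agreement** statements: Lemma 1 and Theorems 1(a), 2(a) and 2(b).
- Appendix B.2 proves the **separations** in Theorems 1(b) and 2(c).
- Appendix B.3 controls the **growth of the layers** and proves Theorem 3.
- Appendix B.4 proves **convergence** for two tasks and Theorem 4.

### B.1 Agreement in the Kernel Regime

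Suppose that $\|\dot\theta\|\ge\nu\sqrt{\mathcal L}$ as long as $\ell(0,s)\le\rho$. By (4), $\|\dot\theta\|\le-\frac2\nu\frac{d}{ds}\sqrt{\mathcal L}$ during this period. Therefore

$$2\sqrt{\mathcal L(0)}/\nu<\rho\quad\Longrightarrow\quad\ell(0,\infty)\le2\sqrt{\mathcal L(0)}/\nu.\tag{10}$$

A trajectory of length $o(1)$ keeps $K=\mathcal K+o(1)$ on fixed inputs. So agreement follows once both trajectories have length $o(1)$.

*Proof of Lemma 1.* The head gradients and (7) give $\|\dot\theta\|^2\ge h\kappa\,\mathcal L_{\rm MTL}$ within distance $\rho_0$. Apply (10). ∎

*Proof of Theorem 1(a).* Here $r\in E$, so $r=\Phi w$ with $\|w\|\le C\|r\|\le C\sqrt{\mathcal L}$ within distance $\rho_0$. By (9),

$$2\mathcal L=w^\top\Phi^\top Ar\le C\sqrt{\mathcal L/h}\,\|\dot v\|.$$

Apply (10) with $\nu=c\sqrt h$. ∎

*Proof of Theorem 2(b).* By (4), $\ell(0,T/h)^2\le\mathcal L(0)\,T/h=o(1)$. ∎

For Theorem 2(a) we need the stability of the backward pass. Fix a unit input $x$. Let $z_l$ be its preactivations and $\Lambda_l=\operatorname{diag}\sigma'(z_l)$ its gates. Put $q_D=v$, $q_{l-1}=U_l^\top\Lambda_lq_l$ and $g(x)=\Lambda_1q_1$. Let $g_0(x)$ be the initial value of $g(x)$.

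**Lemma 2.** *Let $\rho\to0$. Then $\|g_0(x)\|=1+o(1)$, and $\|g(x)-g_0(x)\|=o(1)$ uniformly within distance $2\rho$ of $\theta(0)$.*

*Proof.* By rotation invariance, the choice of $x$ is immaterial. Condition on the initial forward pass. Then

$$U_l=z_l\phi_{l-1}^\top/\|\phi_{l-1}\|^2+\tilde U_l\Pi_{l-1},$$

where the $\tilde U_l$ are independent Gaussian matrices and $\Pi_{l-1}$ projects orthogonally to $\phi_{l-1}$.

Homogeneity gives $\langle z_l,\Lambda_lq_l\rangle=\langle v,\phi(x)\rangle=o(1)$. Hence $q_{l-1}=\|\Lambda_lq_l\|\,\zeta_{l-1}+o(1)$ in norm, where $\zeta_{l-1}\sim\mathcal N(0,I/h)$ is independent of the forward pass. A fraction $1/2+o(1)$ of the gates is open, so $\|\Lambda_l\zeta_l\|\to1$. Downward induction from $\zeta_D=v$ gives $q_l=\zeta_l+o(1)$ for every $l$, and the first claim follows.

Within the ball, $z_l$ moves by at most $C\rho$. A gate can change only if its initial preactivation has size at most $\sqrt{\rho/h}$, or if that preactivation moves by at least this amount. There are $o(h)$ gates of the first kind and at most $C\rho h$ of the second. Uniformly over sets $I$ of this size,

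$$\sum_{a\in I}\zeta_{l,a}^2\le\Big(|I|\sum_a\zeta_{l,a}^4\Big)^{1/2}=o(1).$$

Mark perturbed quantities by primes. Then $(\Lambda_l'-\Lambda_l)q_l=o(1)$ uniformly on the ball. Since also $\|U_l'-U_l\|_{\rm op}\le2\rho$ and $\|v'-v\|\le2\rho$, a second downward induction gives $\Lambda_l'q_l'-\Lambda_lq_l=o(1)$. ∎

*Proof of Theorem 2(a).* Take $\rho=(\sigma_{\min}\sqrt h)^{-1/2}$. Almost everywhere in the ball of Lemma 2, we have $\nabla_{U_1}\mathcal L=\sum_jb_jx_j^\top$ with

$$\big\|b_j-\sqrt h\,(Ar)_j\,g_0(x_j)\big\|\le o(\sqrt h)\,\|r\|+C\|r\|^2 .$$

The last term comes from differentiating $A$. The estimate survives limits and convex combinations, so it applies to $-\dot U_1$ while $\ell(0,s)\le\rho$.

During this period, $\|r\|^2\le C\mathcal L(0)=\mathcal O_P(1)$ and $\|Ar\|\ge c\|r\|$. Thus w.h.p.

$$\|\dot U_1\|\ge\sigma_{\min}\Big(\sum_j\|b_j\|^2\Big)^{1/2}\ge c\,\sigma_{\min}\sqrt{h\mathcal L}.$$

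Now (10) with $\nu=c\rho^{-2}$ gives $\ell(0,\infty)=\mathcal O_P(\rho^2)$. ∎

### B.2 Leaving the Kernel Regime

From now on the data are conflicting, $\delta\sqrt h\to0$, and the flow is that of ANIL. Define

$$\Gamma=\tfrac12\|Z\|^2-\mathcal L,\qquad\varepsilon=\lambda\kappa\|Z\|^2/8 .$$

The nondecreasing quantity $\Gamma$ is the loss saved relative to the best single predictor for the reference data.

**Lemma 3.** *W.h.p. there is $s_0\le h^{-1/2}$ with $\ell(0,s_0)=o(1)$ and $\Gamma(s_0)\ge\varepsilon$. For $s\ge s_0$, the layer norms are at most $C\sqrt{1+s}$. Moreover, $\operatorname{dist}(f,E)=o(1)$ uniformly on every bounded interval of $s$.*

*Proof.* By (4), $\ell(0,h^{-1/2})=o(1)$, so (7) holds on this interval. By (4) and (9), some $s_0$ in the interval satisfies

$$\|\Phi^\top Ar\|^2\le\mathcal L(0)/\sqrt h=o(1).$$

At this time, $r+Z$ has norm $\mathcal O_P(1)$ and lies within $o(1)$ of $E$, by (6). By (7) and (5), it equals $\Phi w+o(1)$ for some $w$ with $\|w\|=\mathcal O_P(1)$. Convexity of the quadratic form gives

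$$\mathcal L\le\tfrac12Z^\top AZ+\langle Ar,r+Z\rangle\le\tfrac12(1-\lambda\kappa/2)\|Z\|^2+o(1).$$

Hence $\Gamma(s_0)\ge\varepsilon$ w.h.p. The other claims follow from (4) and (6), since $\mathcal L(s_0)\le\|Z\|^2/2$. ∎

*Proof of Theorems 1(b) and 2(c).* Fix $0<\beta<1/2-\lambda n$. Let $\mathcal B$ be the set of times $s\ge s_0$ at which

$$\mu\le1-\beta\qquad\text{and}\qquad2\|Z\|\operatorname{dist}(f,E)\le\varepsilon .$$

On $\mathcal B$ we have $\|r\|^2\ge\|Z\|^2-\varepsilon$ and $I-A\preceq2\tau\lambda\mathbf K$. Therefore

$$2\varepsilon\le2\Gamma=\|Z\|^2-\|r\|^2+r^\top(I-A)r\le\varepsilon+2\tau\lambda\,r^\top\mathbf Kr .$$

It follows that $S\ge\beta^{2\tau-1}\varepsilon$ on $\mathcal B$. On the other hand, (9), the rank bound and Lemma 3 give

$$S=\langle\dot U_1,U_1\rangle-\langle\dot v,v\rangle\le C\sqrt{1+s}\,\|\dot\theta\|.$$

Combining these with (4), we obtain

$$\int_{\mathcal B}\frac{ds}{1+s}\le C_\lambda\int_{s_0}^\infty\|\dot\theta\|^2\,ds\le C_\lambda'.\tag{11}$$

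If $\delta=0$, then $f\in E$ always, so $\mu>1-\beta$ at every $s\ge s_0$ outside $\mathcal B$. In general, choose $H$ with $\log(1+H)>C_\lambda'+1$. By Lemma 3, the second condition defining $\mathcal B$ holds throughout $[s_0,H]$ for large $h$. So (11) forces $\mu>1-\beta$ somewhere in that interval.

At any time with $\mu>1-\beta$, some block $\lambda K_i$ has a row sum above $1-\beta$, because the operator norm of a symmetric nonnegative matrix is at most its largest row sum. The one-step prediction is $\lambda K(X_i^0,X_i^0)\mathbf 1$. It equals $\lambda K_i\mathbf 1$ if $\delta=0$, and $\lambda K_i\mathbf 1+o(1)$ if $s\le H$. By Lemma 1, each corresponding MTL prediction is at most $\lambda n+o(1)$. Hence

$$\Delta\ge1-\beta-\lambda n-o(1)>1/2 .$$

Substituting $t=hs$ proves both claims. ∎

### B.3 Growth of the Layers

**Lemma 4.** *For balanced data there is a constant $\gamma\in(0,1)$, independent of $\lambda$, with the following property. W.h.p., at some time $s_1\le C_\lambda$, we have $\Gamma\ge\gamma$ and $c\le\mu\le1/2$, and all layer norms are at most $M_1=C\lambda^{-1/(2D)}$.*

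*Proof.* Put $m_0=4\sqrt p$ and work on $[s_0,\,s_0+m_0^2/\varepsilon^2]$. There $\langle\mathcal Y,f\rangle=o(1)$, by Lemma 3 and because $\mathcal Y\perp E$.

**Step 1: approximate homogeneity.** Suppose $\mu\le1/2$. Then $\|r\|\le C$ and $\|I-A\|_{\rm op}\le2\tau\mu$. Expanding $\|r\|^2$ gives

$$2\Gamma+\|f\|^2=r^\top(I-A)r+o(1)\le C\mu+o(1).\tag{12}$$

We also have

$$B=\|f\|^2-r^\top(I-A)f+o(1),\qquad|S-r^\top(I-A)r|\le C\mu^2 .$$

Since $\Gamma>0$, (12) gives $\|f\|\le C\sqrt\mu+o(1)$. Therefore

$$S-B\ge2\Gamma-C\mu^{3/2}-o(1).\tag{13}$$

**Step 2: layer sizes.** Define

$$m_l(s)=m_0+\int_{s_0}^s\|\dot U_l\|,\qquad P=\varepsilon\prod_{l=1}^D(m_l/m_0)^2 .$$

Then $\|U_l\|_{\rm op}\le m_l$, so $\mu\le CP$. Write $U_l=U_l(s_0)+(U_l-U_l(s_0))$. Since $\dot U_l$ has rank at most $p$ and $\|U_l(s_0)\|_{\rm op}\le4$, we get $\langle\dot U_l,U_l\rangle\le m_l\|\dot U_l\|$.

Because $P\ge\varepsilon$, the $o(1)$ in (13) is at most $P^{3/2}$ for large $h$. So by (9) there is $C_0\ge1$, independent of $\lambda$, such that

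$$P\le1/C_0\quad\Longrightarrow\quad\mu\le\tfrac12\ \text{ and }\ m_l\dot m_l\ge2\Gamma-C_0P^{3/2}\ \text{ for all }l.\tag{14}$$

**Step 3: comparing $P$ with $\Gamma$.** Let $\gamma=(24C_0)^{-2}$. If $\Gamma(s_0)\ge\gamma$, take $s_1=s_0$. Otherwise, consider the maximal interval starting at $s_0$ on which $P<2\Gamma$ and $\Gamma<\gamma$. On it, (14) gives

$$m_l\dot m_l\ge2\Gamma(1-3C_0\sqrt\Gamma)\ge\Gamma,\qquad\dot\Gamma\ge\sum_l\dot m_l^2\ge\Gamma(1-3C_0\sqrt\Gamma)\,\dot P/P .$$

Thus $\dot P/P\le(1+6C_0\sqrt\Gamma)\,\dot\Gamma/\Gamma$. Integrating from $P(s_0)\le\Gamma(s_0)$ yields

$$P\le e^{12C_0\sqrt\gamma}\,\Gamma=\sqrt e\,\Gamma .$$

So the condition $P<2\Gamma$ never ends the interval.

The smallest $m_l$ is at most $m_0(2\Gamma/\varepsilon)^{1/(2D)}$. Using that layer,

$$\|\dot\theta\|\ge\frac{\Gamma}{m_0}\Big(\frac{\varepsilon}{2\Gamma}\Big)^{1/(2D)}\ge\frac{\varepsilon}{2m_0}.$$

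Since $\dot\Gamma=\|\dot\theta\|^2$, the value $\gamma$ is reached at a time $s_1\le s_0+4\gamma m_0^2/\varepsilon^2$, inside our working interval. Moreover,

$$\ell(s_0,s_1)=\int\frac{d\Gamma}{\|\dot\theta\|}\le2Dm_0(2\gamma/\varepsilon)^{1/(2D)}\le C\lambda^{-1/(2D)}.$$

This bounds the layer norms. We have $\mu(s_1)\le1/2$ by (7) or (14), and then (12) gives $\mu(s_1)\ge c$. ∎

*Proof of Theorem 3.* At time $s_1$ we have $\mu\le\lambda n\max_j\|\phi(x_j)\|^2$, so some $j$ has $\|\phi(x_j)\|\ge c\lambda^{-1/2}$. The vector $U_1x$ has not moved, so (5) gives

$$\|\phi(x)\|\le CM_1^{D-1}\le C\lambda^{-1/2+1/(2D)}.$$

The ANIL prediction $K(x,x_j)/K(x_j,x_j)$ is therefore at most $C\lambda^{1/(2D)}$. Lemma 1 gives the MTL prediction. ∎

### B.4 Proof of Theorem 4

The tasks (3) are a perturbation of balanced data with $\|Z\|^2=2$. Lemma 4 therefore gives $\mathcal L(s_1)\le1-\gamma$. For $s\ge s_1$, put

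$$M=M_1+\ell(s_1,s),\qquad G=M\|\dot\theta\|.$$

Then $M$ bounds all layer norms, and we may take $M_1\ge1$. We will show that $M<C_*M_1$ forever, for a constant $C_*$ independent of $\lambda$.

We work up to the first time this could fail. The choice of $C_*$ affects the $o(1)$ terms and the constants $C_\lambda$ below, but no other constant. We may assume $\mathcal L>0$, since the flow stops at zero loss.

**Step 1: basic estimates.** For $j\in\{+,-\}$, let $a_j=1-\lambda\|\phi(x_j)\|^2$ and

$$Q_j=a_j^{2\tau}r_j^2,\qquad S_j=2\tau(1-a_j)a_j^{2\tau-1}r_j^2,\qquad B_j=a_j^{2\tau}r_jf_j .$$

These sum over $j$ to $2\mathcal L$, $S$ and $B$. Put $\alpha=\max_j|a_j|$ and $R=\max_j|r_j|$. By (5),

$$r_--r_+=2+o(1),\qquad|a_+-a_-|\le C(M/M_1)^{2D}\delta=o(1).\tag{15}$$

Hence $R\ge1/2$ and $\mathcal L\ge(1-o(1))\min_j|a_j|^{2\tau}$. Since $\mathcal L\le1-\gamma$, it follows that

$$\alpha\le\mathcal L^{1/(2\tau)}+o(1),\qquad1-a_j\ge c,\qquad|a_j||S_j|\ge c\,Q_j.\tag{16}$$

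By (9), $|B|\le G$ and $|S|\le3G$.

If $\delta>0$, let $x_+^*,x_-^*$ be the basis of $\operatorname{span}(u,u')$ dual to $x_+,x_-$. Both vectors have norm $1/\sin\delta\le2/\delta$. Replacing $U_1$ by $U_1+\eta\,U_1x_j(x_j^*)^\top$ scales the features of $x_j$ and leaves those of the other input unchanged. So (8) gives

$$|S_j-B_j|\le2G/\delta.\tag{17}$$

If $|r_j|\ge1/2$, then $|f_j|\le3|r_j|$ and $|B_j|\le3Q_j$. By (16) and (17), $cQ_j\le|a_j|(2G/\delta+3Q_j)$. Consequently,

$$\alpha=o(1)\ \text{ and }\ |r_j|\ge\tfrac12\quad\Longrightarrow\quad Q_j\le C\,(|a_j|/\delta)\,G.\tag{18}$$

**Step 2: three gradient inequalities.**

*Case I: $\alpha\ge2|a_+-a_-|$.* The $a_j$ have the same sign and size at least $\alpha/2$. So $|S|\ge c\mathcal L/\alpha$ and $\mathcal L\ge c\alpha^{2\tau}R^2$. Hence

$$\mathcal L\le CR^{-1/\tau}\mathcal L^{1/(2\tau)}\,G.\tag{19}$$

*Case II: $\delta>0$, $\alpha=o(1)$ and $R\ge5$.* The residuals have the same sign and size at least $R/2$. The features are entrywise nonnegative and have norm at least $c$. So (9) gives

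$$G\ge\|\dot v\|\ge c\sqrt h\,\alpha^{2\tau}R\ge c\sqrt h\,\mathcal L/R .$$

Combine this with (18) and $\mathcal L\ge\alpha^{2\tau}R^2/8$ to get

$$\mathcal L\le C\min\Big(\frac\alpha\delta,\frac R{\sqrt h}\Big)G\le C\Big(\frac{\mathcal L}{h\delta^{2\tau}}\Big)^{1/(2\tau+2)}G.\tag{20}$$

*Case III: $\delta>0$ and $\mathcal L\le C_2\delta^{2\tau}$ for a constant $C_2$.* We claim that, with $C$ depending on $C_2$,

$$\mathcal L\le C\big(\mathcal L/\delta^{2\tau}\big)^{1/(2\tau+2)}G.\tag{21}$$

Here $\alpha=o(1)$ by (16). We bound each $Q_j$ by the right side of (21).

If $|r_j|\ge1/2$, then $(|a_j|/\delta)^{2\tau}\le8\mathcal L/\delta^{2\tau}\le8C_2$. So (18) gives the required bound, and also $Q_j\le CG$.

If $|r_j|<1/2$, the other index $k$ has $|r_k|\ge1/2$ by (15). Thus $|B_j|\le|B|+3Q_k\le CG$. Since $|f_j|\ge1/2$, this gives $Q_j\le C|r_j|G$. Together with (16) and (17), it also gives $Q_j\le C(|a_j|/\delta)G$. Finally,

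$$\min(|r_j|,\,|a_j|/\delta)^{2\tau+2}\le Q_j/\delta^{2\tau}\le2\mathcal L/\delta^{2\tau}.$$

This proves (21).

**Step 3: the total length.** By (4),

$$\frac{d}{ds}\log M=-\dot{\mathcal L}/G.\tag{22}$$

By (19), the times in Case I add at most $C\int_0^1y^{1/(2\tau)-1}dy=:C_1$ to $\log M$. If $\delta=0$, all times are in Case I and the bound on $M$ follows. So assume $\delta>0$.

While $M\le e^{C_1+1}M_1$, (15) shows that every time outside Case I has $\alpha\le C_3\delta$ for a constant $C_3$. Put $C_2=25C_3^{2\tau}$. Let $[s_1,s_2)$ be the maximal interval on which

$$M<e^{C_1+1}M_1\qquad\text{and}\qquad\mathcal L>C_2\delta^{2\tau}.$$

Since $\mathcal L\le\alpha^{2\tau}R^2$, every time in this interval that is outside Case I is in Case II.

Suppose such times exist, and let $s'$ be their infimum. On $[s_1,s')$, (19) and (22) give

$$|\dot R|\le C_\lambda\sqrt h\,\|\dot\theta\|\le-C_\lambda\sqrt h\,R^{-1/\tau}\frac{d}{ds}\mathcal L^{1/(2\tau)}.$$

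Also $R(s_1)\le C$, because $\mu(s_1)\le1/2$. Integrating gives $R(s')^{1+1/\tau}\le C_\lambda\sqrt h$, so $R(s')^2=o(h)$. By continuity $\alpha(s')\le C_3\delta$, and therefore

$$\mathcal L(s')=o(h\delta^{2\tau}).\tag{23}$$

The loss is nonincreasing. So by (20), (22) and (23), the times in $[s_1,s_2)$ outside Case I add only $o(1)$ to $\log M$. The interval therefore cannot end through its constraint on $M$.

If $s_2<\infty$, all later times are in Case III. By (21) and (22), they add at most

$$C\int_0^{C_2}y^{1/(2\tau+2)-1}dy=:C_4$$

to $\log M$. Choosing $C_*=e^{C_1+C_4+2}$ shows that $M<C_*M_1$ at all times. The trajectory has finite length, so it converges.

**Step 4: the kernel.** Every time $s\ge s_1$ outside Case I has $\mathcal L=o(1)$. This follows from the definition of Case III, or from (23) and $h\delta^2\to0$. So while $\mathcal L\ge(\lambda/2)^{2\tau}$, inequality (19) applies and gives $\|\dot\theta\|\ge1/C_\lambda$.

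By (4), there is a constant $H$ such that $\mathcal L\le(\lambda/2)^{2\tau}$ for all $s\ge H$. Then (16) gives

$$\big|1-\lambda\|\phi(u)\|^2\big|\le\lambda .$$

For $x\in\mathbb S_+$, the vector $x-\langle x,u\rangle u$ is orthogonal to both training inputs. Its image under $U_1$ has never moved and has norm at most $3$. By (5) and positive homogeneity,

$$\sqrt\lambda\,\big\|\phi(x)-\langle x,u\rangle\phi(u)\big\|\le C\sqrt\lambda\,(C_*M_1)^{D-1}\le C\lambda^{1/(2D)}.$$

Taking inner products for $x,x'\in\mathbb S_+$ proves the theorem. ∎
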